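# Latent space models for multiplex networks with overlapping groups: estimation rates for randomly oriented components

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a multiplex network can usually be grouped in many overlapping ways, for example by diagnosis, sex, site and genotype. The available error bounds for separating shared, group and individual latent structure cover a single partition of the layers. We study the additive model in which every group in an arbitrary family, or more generally every covariate, has its own low-rank component. We assume independent Gaussian edge noise, independent and uniformly oriented latent subspaces, and at most $e^{cn}$ components, where $n$ is the number of nodes and $c$ is a small constant. The eigenvalues are arbitrary. If no two groups nearly coincide and every layer has latent dimension at most $cn$, we prove that a nuclear norm penalized estimator recovers each component at the rate available if all the others were known. The result extends to layers of full rank: for well-spread traits, $M$ layers suffice to estimate on the order of $nM$ trait effects of bounded rank, each at its oracle rate. For general designs, a fixed-point iteration assigns each component an effective number of layers, which gives a lower bound on the error of any estimator. After a change of one constant in the iteration, it also gives an upper bound for a weighted version of our estimator, provided no two weighted design vectors are nearly proportional.

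## 1 Introduction

Collections of networks on a common node set arise routinely in neuroscience, genetics and economics. A typical example is an imaging study, in which each subject contributes one brain network (a layer). Latent space models for such data describe what the layers have in common. Some do so through a common subspace (Arroyo et al., 2021). Others, following the MultiNeSS model of MacDonald et al. (2022), combine latent dimensions shared by all layers with dimensions specific to one. The GroupMultiNeSS model of Kagan et al. (2025) adds a third level: the layers are partitioned into groups, such as patients and controls, and each group has latent dimensions of its own.

Subjects, however, rarely belong to only one group. Diagnosis, sex, site, family and genotype cut across each other, and there can be more traits than subjects. The two-stage algorithm of Kagan et al. (2025) needs the groups to form a tree, and their application removes age and sex beforehand by a regression at every edge. That regression is unavailable once the traits outnumber the layers. In this work, we ask how many overlapping groups can be separated, and how accurately the structure of each can be estimated.

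Existing error bounds are restrictive even for one partition. With $n$ nodes and $M$ layers, Kagan et al. (2025) analyze one iteration from a good initial value. They assume that all nonzero eigenvalues have the same order $n^\tau$, $\tau>1/2$, and obtain oracle rates for groups of size $O(n^{\tau-1/2})$. Without groups, MacDonald et al. (2022) need $M=o(n^{\tau-1/2})$. Tian et al. (2024) allow general link functions and, for strong signals, reach the oracle rate up to logarithms when $M\lesssim n$.

Outside network analysis, decompositions over arbitrary subsets of data matrices have been proposed by Gaynanova and Li (2019), Lock et al. (2022) and Wang and Lock (2023). Lock et al. use a penalty like ours, and show that its minimizer is unique when the fitted singular vectors within each block are linearly independent. Noiseless uniqueness has also been studied for block term tensor decompositions (Domanov and De Lathauwer, 2020). The theory of convex demixing handles many components, but relies on an independent random rotation of the ambient space or an independent random measurement operator for each (McCoy and Tropp, 2013; Strohmer and Wei, 2019). Our operator is deterministic and acts on each edge separately. Its kernel contains tuples of rank-one matrices, since a group effect can always be moved into the individual components of the group's members.

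In contrast, we give error bounds for each component of the exact minimizer of a convex problem, under an arbitrary pattern of linear dependence among the groups. We assume Gaussian-type noise, independent and uniformly oriented latent subspaces, and at most $e^{cn}$ components. The orientation assumption is a real restriction: the network papers above treat deterministic latent positions, so our results do not contain theirs. In exchange, we need no initial value and no condition on the eigenvalues. The main conclusions are the following.

1. If no two groups nearly coincide and each layer has latent dimension at most $cn$, every component is estimated at its oracle rate, with no logarithmic factor. Groups without structure of their own are estimated as exactly zero.
2. For well-spread traits, the total latent dimension can be a constant fraction of $nM$, the order allowed by counting parameters. Each trait effect keeps its oracle rate. The shared component does not, and we determine its minimax rate.
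3. For every design, an *effective number of layers* $m_j$ gives a lower bound of order $\sigma(nd_j/m_j)^{1/2}$ on the error for a component of rank $d_j$. If the weighted design vectors are pairwise separated, our estimator attains the same expression, with a different constant in the definition of $m_j$.

The upper bound comes from a self-improving argument. If the fitted latent positions are nearly orthogonal in a few specific senses, they are Lipschitz functions of the true subspaces and the noise. Conversely, a Lipschitz function of Gaussian variables with the sign symmetries of the model is nearly orthogonal in those senses. A continuity argument, of the kind used for local laws (Erdős and Yau, 2017), joins the two statements. This avoids the comparison with a nonconvex algorithm that Chen et al. (2020) use for matrix completion, and the dependence on condition numbers that comes with it. The probabilistic tools are an inequality of Pisier (1986) and a moment comparison in the style of Haagerup and Thorbjørnsen (1999) and Buchholz (2001).

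Section 2 introduces the model and the effective number of layers. Section 3 describes the estimator, Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 A model for multiplex networks with overlapping groups

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For a square matrix $Y$, let $Y^\circ$ be $Y$ with its diagonal set to zero.

### 2.1 A general group latent space structure

We observe $M$ undirected weighted networks without self-loops on the same $n$ nodes. Their adjacency matrices are

$$
A_\ell=\sum_{j=1}^p x_{j\ell}B_j^\circ+E_\ell,\qquad \ell=1,\dots,M. \tag{1}
$$

The nonzero *design vectors* $x_j\in\mathbb R^M$ are known, and $E_\ell$ is symmetric noise with zero diagonal. Each component is

$$
B_j=U_j\Lambda_jU_j^\top ,
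$$

where $U_j\in\mathbb R^{n\times d_j}$ has orthonormal columns and $\Lambda_j$ is symmetric. Thus $B_j$ is a matrix of generalized inner products of $d_j$-dimensional latent positions. We allow $\Lambda_j$ to be indefinite or singular. We also allow $d_j=0$, which represents a candidate group that has no effect.

A group $\mathcal G_j\subseteq\{1,\dots,M\}$ corresponds to the indicator vector $x_j=\mathbf 1_{\mathcal G_j}$. GroupMultiNeSS is the case where the groups are the set of all layers, the blocks of one partition, and the single layers. Continuous covariates, such as age, enter (1) in the same way. Typically $p>M$, so the components cannot be identified one edge at a time.

### 2.2 The effective number of layers

If all other components were known, $B_j$ could be estimated with squared error of order $\sigma^2nd_j/\|x_j\|^2$, where $\sigma^2$ is the noise variance. We call this the oracle rate. For a group, $\|x_j\|^2$ is its number of layers.

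When the other components are unknown, their errors act as extra noise. Heuristically, a squared error of $\sigma^2nd_k\tau_k$ in $B_k$, spread over $n^2$ entries, adds about $\sigma^2d_k\tau_kx_kx_k^\top/n$ to the covariance of the $M$ values observed at an edge. This suggests the following iteration. Fix $\kappa>0$, start from $\tau^{(0)}=0$, and set

$$
\Sigma_i=I_M+\frac{\kappa}{n}\sum_{k=1}^p d_k\tau_k^{(i)}x_kx_k^\top,\qquad 
\tau_j^{(i+1)}=\frac1{x_j^\top\Sigma_i^{-1}x_j}. \tag{2}
$$

By induction, $\tau^{(i)}$ and $\Sigma_i$ are nondecreasing. We may therefore define

$$
\Omega(\kappa)=\lim_{i\to\infty}\Sigma_i^{-1},\qquad m_j(\kappa)=x_j^\top\Omega(\kappa)x_j\in[0,\|x_j\|^2].
$$

We call $m_j(\kappa)$ the *effective number of layers* of component $j$. Equations of this form are known in other settings. They describe effective interference in multiuser detection (Hanly and Tse, 2001), and they are regularized versions of the scalings of Tyler (1987) and Forster (2002).

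## 3 Fitting the model

### 3.1 Weighted least squares with a nuclear norm penalty

Let $\Gamma\in\mathbb R^{M\times M}$ be a deterministic weight matrix with $\|\Gamma\|\le1$. Put $w_j=\|\Gamma x_j\|$ and $\mathcal J=\{j:w_j>0\}$. We define $(\hat B_j)_{j\in\mathcal J}$ by minimizing

$$
\frac12\sum_{\ell=1}^M\Big\|\sum_{\ell'=1}^M\Gamma_{\ell\ell'}\Big(A_{\ell'}-\sum_{j\in\mathcal J}x_{j\ell'}\tilde B_j^\circ\Big)\Big\|_F^2+\lambda\sum_{j\in\mathcal J}w_j\|\tilde B_j\|_* \tag{3}
$$

over symmetric matrices $\tilde B_j$. Components outside $\mathcal J$ are removed by $\Gamma$ and are not estimated. For $\Gamma=I$ and a single partition, (3) is the joint penalized Gaussian likelihood that Kagan et al. (2025) mention as an alternative to their two-stage procedure.

Let $\mathcal T_\rho$ denote soft thresholding of the eigenvalues at level $\rho$. The proximal gradient update for one component is

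$$
\tilde B_j\leftarrow\mathcal T_{\lambda/w_j}\Big[\tilde B_j+w_j^{-2}\sum_\ell(\Gamma^\top\Gamma x_j)_\ell\Big(A_\ell-\sum_{k\in\mathcal J}x_{k\ell}\tilde B_k^\circ\Big)\Big].
$$

Our theory concerns the minimizer of (3), so it applies to any convergent solver.

### 3.2 Choice of the weights

For $j,k\in\mathcal J$, define

$$
z_j=\Gamma x_j/w_j,\qquad G_{jk}=z_j^\top z_k,\qquad \mu(\Gamma)=\Big\|\sum_{j\in\mathcal J}d_jz_jz_j^\top\Big\|.
$$

The quantity $\mu(\Gamma)$ measures how many latent dimensions compete for one direction in the space of layers. We will need it to be a small fraction of $n$. Subject to this, the $w_j$ should be large. Iteration (2) achieves this for all components at once.

**Proposition 3.1.** *The matrix $\Gamma_\kappa=\Omega(\kappa)^{1/2}$ satisfies $\|\Gamma_\kappa\|\le1$, $\mu(\Gamma_\kappa)\le n/\kappa$ and $w_j^2=m_j(\kappa)$. Conversely, if $\|\Gamma\|\le1$ and $\mu(\Gamma)\le n/(2\kappa)$, then $\|\Gamma x_j\|^2\le 2m_j(\kappa)$ for every $j$.*

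Computing $\Gamma_\kappa$ requires only the design and upper bounds $d_j$ on the ranks. With $\Gamma=I$, the estimator does not use the ranks at all.

## 4 Consistency results

We make three assumptions. The first covers Gaussian edges with unknown and unequal variances bounded by $\sigma^2$.

**Assumption 1.** The variables $E_{\ell,ab}$, $a<b$, are independent. Each is distributed as $\phi_{\ell ab}(g)$, where $g$ is standard normal and $\phi_{\ell ab}$ is odd and $\sigma$-Lipschitz.

The second holds, for example, when the latent positions are i.i.d. centered Gaussian vectors within each component and independent across components.

**Assumption 2.** The $U_j$ are independent, uniformly distributed over $n\times d_j$ matrices with orthonormal columns, and independent of the noise. The $\Lambda_j$ are deterministic, or random and independent of all the $U_k$ and the noise.

The third involves only pairs of design vectors.

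**Assumption 3.** For some $\delta\in(0,1)$, we have $|G_{jk}|\le1-\delta$ for all distinct $j,k\in\mathcal J$ with $d_k\ge1$.

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $\delta$, with the following property. Suppose Assumptions 1–3 hold, $\lambda>0$, and*

$$
\mu(\Gamma)+\log(2p)\le cn,\qquad \lambda\ge C\sigma\sqrt n. \tag{4}
$$

*Then, with probability at least $1-e^{-cn}$, problem (3) has a unique minimizer, and for all $j\in\mathcal J$,*

$$
\|\hat B_j-B_j\|\le\frac{2\lambda}{w_j},\qquad \|\hat B_j-B_j\|_F\le\frac{2\lambda\sqrt{d_j}}{w_j}. \tag{5}
$$

*On the same event, $\hat B_j$ has no more positive eigenvalues than $B_j$, and no more negative ones. Furthermore, for any $u>0$, with probability at least $1-e^{-cn}-npe^{-u}$,*

$$
\max_{1\le a\le n}\|(\hat B_j-B_j)e_a\|\le\frac{C\lambda}{w_j}\sqrt{\frac{d_j+u}{n}}\qquad\text{for all }j\in\mathcal J. \tag{6}
$$

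**Remark 1.** In particular, $\hat B_j=0$ whenever $B_j=0$. Candidate groups with $d_j=0$ do not contribute to $\mu(\Gamma)$, so exponentially many can be included, subject to Assumption 3. If all nonzero eigenvalues of $B_j$ exceed $2\lambda/w_j$ in absolute value, then its numbers of assortative and disassortative dimensions are recovered exactly. Bound (6) controls the error at every node, as needed for node-level comparisons of groups.

The lower bound requires no condition on angles or on $\mu$. It holds for arbitrarily strong signals of known rank.

**Theorem 4.2.** *There are absolute constants $\kappa_0,c_0>0$ with the following property. Consider any design with $n\ge2$ and $\log p\le n$. Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $B_k=\theta L_kL_k^\top$, where the entries of the $L_k\in\mathbb R^{n\times d_k}$ are independent $\mathcal N(0,1/n)$ variables, independent of the noise. Fix $j$ with $d_j\ge1$ and any*

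$$
R<c_0\,\frac{\sigma^2nd_j}{m_j(\kappa_0)},
$$

*where the right side is infinite if $m_j(\kappa_0)=0$. Then, for all sufficiently large $\theta$, every estimator $\tilde B_j$ satisfies $\mathbb P(\|\tilde B_j-B_j\|_F^2\ge R)\ge1/2$.*

In the following corollaries, Assumptions 1 and 2 hold, $\sigma>0$, and $\lambda=C\sigma\sqrt n$. The upper bounds hold simultaneously with probability at least $1-e^{-cn}$. The first corollary combines Theorem 4.1 with Proposition 3.1.

**Corollary 4.1 (General designs).** *Let $\kappa\ge2/c$ and $\log(2p)\le cn/2$. If Assumption 3 holds for $\Gamma=\Gamma_\kappa$, then every component with $m_j(\kappa)>0$ satisfies*

$$
\|\hat B_j-B_j\|_F^2\le4C^2\,\frac{\sigma^2nd_j}{m_j(\kappa)}.
$$

**Remark 2.** Apart from a constant factor, the upper and lower bounds differ only in the value of $\kappa$. Changing $\kappa$ amounts to multiplying all the ranks in (2) by a constant. For some designs this changes $m_j$ by more than a constant factor, and then the bounds do not match. They do match in the two settings below.

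**Corollary 4.2 (Oracle rates for overlapping groups).** *Let $x_j=\mathbf 1_{\mathcal G_j}$ and $\Gamma=I$. Suppose that*

$$
|\mathcal G_j\cap\mathcal G_k|\le(1-\delta)\sqrt{|\mathcal G_j||\mathcal G_k|}\quad(j\ne k),\qquad 
\max_\ell\sum_{j:\,\ell\in\mathcal G_j}d_j+\log(2p)\le cn.
$$

*Then $\|\hat B_j-B_j\|_F^2\le4C^2\sigma^2nd_j/|\mathcal G_j|$ for every $j$, and each of these rates is minimax optimal.*

For GroupMultiNeSS, the first condition holds with $\delta=0.1$ as soon as every block of the partition has between $2$ and $0.8M$ layers. The blocks may be unbalanced, the ranks may be proportional to $n$, and $M$ may grow exponentially in $n$.

The next corollary allows the layers to have full rank. Consider a shared component, $M$ individual components, and $T\ge1$ traits, each present in a set $\mathcal G_k$ of $M/2$ layers. Put $v_k=(2\cdot\mathbf 1_{\mathcal G_k}-\mathbf 1)/\sqrt M$. We call the traits *$K$-spread* if

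$$
|v_k^\top v_l|\le\tfrac12\quad(k\ne l),\qquad\Big\|\sum_kv_kv_k^\top\Big\|\le K(1+T/M).
$$

Independent uniformly chosen halves are $K$-spread, for an absolute $K$ and with probability tending to one as $M\to\infty$, when $\log T$ is at most a small multiple of $M$. This follows from Hoeffding's inequality and Theorem 4.6.1 of Vershynin (2018).

**Corollary 4.3 (More traits than layers).** *Let $M\ge16$, let the traits be $K$-spread, and let $d_j=d\ge1$ for all $j$. There is $c'>0$, depending only on $K$, such that the following holds. Suppose $d(1+T/M)+\log(M+T)\le c'n$, and take*

$$
\Gamma=I-(1-\alpha)\mathbf 1\mathbf 1^\top/M,\qquad \alpha^2=\frac{c'}{1+Td/n}.
$$

*Then the squared Frobenius errors are at most a constant, depending only on $K$, times*

$$
\sigma^2nd\ \ \text{(individual)},\qquad\frac{\sigma^2nd}{M}\ \ \text{(trait)},\qquad\frac{\sigma^2d\,(n+Td)}{M}\ \ \text{(shared)}.
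$$

*All three rates are minimax optimal.*

The corollary allows $Td\asymp nM$. This order cannot be exceeded, because the data have fewer than $Mn^2/2$ entries and each trait has more than $nd/2$ parameters.

**Remark 3.** Assumption 3 cannot be replaced by the same condition on the unweighted design. Add the complements $\mathcal G_k^c$ as groups in Corollary 4.3. The unweighted cosines stay bounded away from one, and the bound on $\mu(\Gamma)$ at most doubles. However, the data depend on the $2T$ trait components only through $T$ differences, each of rank at most $2d$, and one sum. Symmetric matrices of rank $r$ have $nr-r(r-1)/2$ parameters, so taking the differences loses $Td^2$ parameters, while the sum restores at most $n(n+1)/2$. Once $Td^2>n(n+1)/2$, generic components are therefore not identifiable, however large $M$ is.

## 5 Discussion

For randomly oriented latent subspaces, separating group-level structure does not require the groups to be nested, linearly independent, or fewer than the layers. Apart from the mild bound on $\log p$, it is enough that no two weighted design vectors are nearly proportional and that no direction in the space of layers carries more than a small fraction of $n$ latent dimensions. Both conditions can be checked from the design and bounds on the ranks, before any network is observed.

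Several questions remain open. We have not optimized the constants, and they are too conservative to give numerical guarantees for networks with around a hundred nodes. Finding the sharp value of $\kappa$ would address the gap in Remark 2. When Assumption 3 fails, Remark 3 suggests that (2) needs an additional term for pairs of components. Finally, our proof uses the sign symmetries of the latent subspaces and the noise, so dependent subspaces and binary edges will need other arguments.

## A Proofs

### A.1 Section 3 proofs (Weights)

*Proof of Proposition 3.1.* Since $\Sigma_i\succeq I$, we have $\|\Gamma_\kappa\|\le1$, and $w_j^2=m_j(\kappa)$ by definition. By (2),

$$
\frac\kappa n\sum_{k\in\mathcal J}d_k\tau_k^{(i)}\,\Sigma_i^{-1/2}x_kx_k^\top\Sigma_i^{-1/2}\preceq I.
$$

Letting $i\to\infty$, so that $\tau_k^{(i)}\to1/w_k^2$, gives $\mu(\Gamma_\kappa)\le n/\kappa$.

For the converse, suppose $\tau_k^{(i)}\|\Gamma x_k\|^2\le2$ for all $k$, which is true for $i=0$. Then $\|\Gamma\Sigma_i\Gamma^\top\|\le1+2\kappa\mu(\Gamma)/n\le2$, so $\Gamma^\top\Gamma\preceq2\Sigma_i^{-1}$. This gives the same property for $i+1$. Now let $i\to\infty$. ∎

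### A.2 Section 4 proofs (Upper bound)

We discard the components outside $\mathcal J$ and condition on the $\Lambda_j$. We then rescale, keeping the same letters: $B_j$ and $\hat B_j$ are multiplied by $w_j/\lambda$, and $E_\ell$ is replaced by $\lambda^{-1}\sum_{\ell'}\Gamma_{\ell\ell'}E_{\ell'}$. Write $\mu=\mu(\Gamma)$ and $\mathcal E_j=\sum_\ell z_{j\ell}E_\ell$. For a tuple of matrices, $\|\cdot\|_F$ is the Euclidean norm of all its entries. Matrices with $d_j=0$ columns are empty. In this subsection, $C$ denotes constants that depend only on $\delta$.

For $t\in[0,1]$ and a tuple $\Delta$ of $n\times n$ matrices, let

$$
\mathcal X_t\Delta=\Big(t\sum_jz_j\otimes\Delta_j^\circ,\ \sqrt{1-t^2}\,\Delta\Big).
$$

Consider the problem, over tuples of symmetric matrices,

$$
\min_\Delta\ \tfrac12\|(E,0)-\mathcal X_t\Delta\|_F^2+\sum_j\|B_j+\Delta_j\|_*. \tag{7}
$$

At $t=1$ this is (3) with $\Delta_j=\hat B_j-B_j$. At $t=0$ the components decouple. Minimizers exist by coercivity, and satisfy $Z_j\in\partial\|B_j+\Delta_j\|_*$, where $Z=\mathcal X_t^*((E,0)-\mathcal X_t\Delta)$. Explicitly,

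$$
Z_j=t\mathcal E_j-(1-t^2)\Delta_j-t^2\sum_kG_{jk}\Delta_k^\circ. \tag{8}
$$

Put $\hat B_j=B_j+\Delta_j$ and $N_j=Z_j+\Delta_j$. The optimality condition is equivalent to $\hat B_j=\mathcal T_1(B_j+N_j)$, so $N_j$ is the effective noise seen by component $j$.

Set $\varepsilon=\delta^3/800$. We use three more small constants, chosen in the order $s$, $\gamma$, $c$, each depending only on $\delta$.

The first lemma factors the error of one component, and we drop the index $j$. Let $P=UU^\top$ and $P^\perp=I-P$. Split $\hat B=\hat B^++\hat B^-$ into its positive and negative semidefinite parts.

**Lemma A.1 (One component).**

*(a) If $\|P^\perp ZP^\perp\|<1$, define*

$$
W=(I-P/2)\Delta U,\qquad W^\pm=P^\perp\hat B^\pm U,\qquad\Xi^\pm=(\pm I-P^\perp ZP^\perp)^{-1}P^\perp ZU,
$$

*and $F=[U,W,\Xi^+,W^+,\Xi^-,W^-]\in\mathbb R^{n\times6d}$. Then*

$$
\Delta=UW^\top+WU^\top+\sum_\pm\Xi^\pm(W^\pm)^\top=FJF^\top, \tag{9}
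$$

*where $J$ is a fixed matrix with $\|J\|\le1$ and $\|J\|_F^2=4d$.*

*(b) Suppose*

$$
\|N\|\le1-\delta/2,\qquad\|NU\|\le\varepsilon. \tag{10}
$$

*Then $\|P^\perp ZP^\perp\|\le1-\delta/4$, $\|\Delta\|\le1+\delta/100$, $\|\Xi^\pm\|\le0.03\,\delta$ and $\|F\|\le2$. Moreover, $\hat B$ has no more positive, and no more negative, eigenvalues than $B$.*

*Proof.* (a) The subgradient condition gives $Z\hat B^\pm=\pm\hat B^\pm$. Multiplying by $P^\perp$ on the left and solving gives $P^\perp\hat B^\pm=\Xi^\pm U^\top\hat B^\pm$. Hence $P^\perp\Delta P^\perp=P^\perp\hat BP^\perp=\sum_\pm\Xi^\pm(W^\pm)^\top$. The rest of $\Delta$ is $P\Delta+\Delta P-P\Delta P=UW^\top+WU^\top$.

(b) The claim on eigenvalues follows from Weyl's inequality and $\|N\|<1$. Let $H=B+N$, let $\Pi$ be its spectral projection for $(1,\infty)$, and let $X=P^\perp\Pi$. Since $XH=P^\perp N\Pi$,

$$
\|X\|\le\|XH\|\le(1-\delta/2)\|X\|+\varepsilon .
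$$

Thus $\|XH\|\le\varepsilon_1:=2\varepsilon/\delta=\delta^2/400$. On the range of $\Pi$ we have $\hat B^+=H(I-H^{-1})$, so $\|P^\perp\hat B^+\|\le\varepsilon_1$. The same holds for $\hat B^-$, and therefore $\|P^\perp\Delta\|\le2\varepsilon_1$. Using $Z=N-\Delta$ and $\|Z\|\le1$, we get

$$
\|P^\perp ZP^\perp\|\le1-\delta/2+2\varepsilon_1,\qquad\|P^\perp ZU\|\le3\varepsilon_1,\qquad\|\Delta\|\le\|\Delta U\|+2\varepsilon_1\le1+3\varepsilon_1 .
$$

The stated bounds follow. ∎

We now specify the near-orthogonality we need. Let $\mathcal N_j=\{k:|G_{jk}|>\gamma\}$, which contains $j$. For a tuple $F$ with $F_j\in\mathbb R^{n\times6d_j}$, define

$$
\begin{aligned}
Q_1&=\big[G_{jk}F_j^\top F_k\big]_{j\ne k},& Q_{2j}&=\big[F_k^\top F_l\big]_{k\ne l\in\mathcal N_j},\\
Q_{3j}&=\sum_{k\notin\mathcal N_j}G_{jk}(F_kJ_kF_k^\top)^\circ,\qquad& (Q_4V)_j&=\sum_{k\notin\mathcal N_j}G_{jk}F_kV_k^\top F_j,\\
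Q_{5a}&=\gamma^{-2}\sum_k\|F_k^\top e_a\|^2z_kz_k^\top .
\end{aligned}
$$

Here $Q_1$ and $Q_{2j}$ have zero diagonal blocks, and $Q_4$ is a linear operator on tuples $V$ of the same shape as $F$. Let $\psi(F)$ be the largest of their operator norms, over all components $j$ and nodes $a$. By the Cauchy–Schwarz inequality,

$$
|\psi(F)-\psi(F')|\le\gamma^{-2}\|F-F'\|_F\,(\|F\|_F+\|F'\|_F). \tag{11}
$$

We call a minimizer of (7) *regular* if (10) holds for every $j$ and $\psi(F)\le2s$.

For a tuple $V$ of matrices with $n$ rows, let $\beta(V)=\|[z_1\otimes V_1,\dots,z_p\otimes V_p]\|$. Since $\beta(V)\ge\max_j\|V_j\|$, any conformable tuples $K$ and $Y$ satisfy

$$
\begin{gathered}
\max\big\{\|(V_jK_j)_j\|_F,\ \|\mathcal X_t(V_jK_j)_j\|_F\big\}\le\beta(V)\|K\|_F,\\
\|(V_j^\top(\mathcal X_t^*Y)_j)_j\|_F\le\beta(V)\|Y\|_F.
\end{gathered} \tag{12}
$$

The second line follows from the first by duality. The first also holds for the transposed tuple.

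**Lemma A.2 (Regular minimizers).** *If $s$ is small enough, depending only on $\delta$, then every regular minimizer has the following properties.*

*(i) $\beta(F)\le3$ and $\beta(\Xi^\pm)\le\sqrt\delta/16$.*

*(ii) $\|\mathcal X_tH\|_F\ge\frac12\sqrt\delta\,\|H\|_F$ for every tuple of the form $H_j=U_jV_j^\top+V_jU_j^\top$.*

*(iii) If $\max_j\|\mathcal E_j\|\le s$, then both inequalities in (10) are strict for every $j$.*

*Proof.* (i) If $V$ is $F$ or one of its six blocks, then $\beta(V)^2\le\max_j\|V_j\|^2+\|Q_1\|$. Apply Lemma A.1(b).

(ii) We may take $U_j^\top V_j$ symmetric, and then $\|H\|_F^2\ge2\|V\|_F^2$. Expanding,

$$
\Big\|\sum_jz_j\otimes H_j\Big\|_F^2=\|H\|_F^2+2\sum_{j\ne k}G_{jk}\big[\operatorname{tr}(V_jU_j^\top U_kV_k^\top)+\operatorname{tr}(U_j^\top V_kU_k^\top V_j)\big].
$$

The first traces contribute at most $\|Q_1\|\|V\|_F^2$ to the sum in absolute value. The second traces with $k\notin\mathcal N_j$ contribute at most $\|Q_4\|\|V\|_F^2$. By Assumption 3 and the bound on $Q_{2k}$, the remaining terms contribute at most

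$$
(1-\delta)\sum_k\sum_{j\in\mathcal N_k}\|U_j^\top V_k\|_F^2\le(1-\delta)(1+2s)\|V\|_F^2 .
$$

Deleting the diagonals lowers the squared norm by

$$
4\sum_a\Big\|\sum_jz_j\,e_a^\top U_jV_j^\top e_a\Big\|^2\le4\max_a\|Q_{5a}\|\,\|V\|_F^2 .
$$

Hence $\|\sum_jz_j\otimes H_j^\circ\|_F^2\ge(\delta-10s)\|H\|_F^2$, which gives (ii) for all $t$.

(iii) Let $S_j=\sum_{k\in\mathcal N_j\setminus\{j\}}G_{jk}\Delta_k$. By (8) and (9),

$$
N_j=t\mathcal E_j-t^2S_j-t^2Q_{3j}+t^2\sum_{k\in\mathcal N_j}G_{jk}(\Delta_k-\Delta_k^\circ).
$$

The last sum is diagonal, and its $a$th entry is at most $\sum_{k\in\mathcal N_j}\|F_k^\top e_a\|^2\le z_j^\top Q_{5a}z_j$ in absolute value. So $\|N_j+t^2S_j\|\le5s$.

Write $S_j=\mathbf F\mathbf J\mathbf F^\top$, with $\mathbf F=[F_k]_{k\in\mathcal N_j\setminus\{j\}}$ and $\mathbf J=\operatorname{diag}(G_{jk}J_k)$. Let $\mathbf D=\operatorname{diag}(F_k^\top F_k)$. The bound on $Q_{2j}$ gives $\|\mathbf F^\top\mathbf F-\mathbf D\|\le2s$ and $\|\mathbf F^\top U_j\|\le2s$. In particular $\|S_jU_j\|\le6s$. By Theorem X.1.1 of Bhatia (1997), $\|(\mathbf F^\top\mathbf F)^{1/2}-\mathbf D^{1/2}\|\le\sqrt{2s}$. The polar decompositions of $\mathbf F$ and of the $F_k$ then give

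$$
\|S_j\|\le\|\mathbf D^{1/2}\mathbf J\mathbf D^{1/2}\|+C\sqrt s\le\max_{k\ne j}|G_{jk}|\,\|\Delta_k\|+C\sqrt s\le1-0.99\,\delta+C\sqrt s .
$$

For small $s$, we conclude that $\|N_j\|<1-\delta/2$ and $\|N_jU_j\|\le11s<\varepsilon$. ∎

Fix such an $s\le1$. Let $\mathcal R$ be the set of inputs $(U,E,t)$ for which $\max_j\|\mathcal E_j\|\le s$ and (7) has a regular minimizer.

**Lemma A.3 (Stability).** *On $\mathcal R$ the minimizer is unique. There is $L\ge2$, depending on $\delta$ but not on $\gamma$ or the $\Lambda_j$, such that any two inputs in $\mathcal R$ satisfy*

$$
\|F-F'\|_F\le Lr,\qquad r^2=\|U-U'\|_F^2+\|E-E'\|_F^2+n^2p^4(t-t')^2 .
$$

*Proof.* Take a regular minimizer for each input. A dot denotes a difference, as in $\dot\Delta=\Delta-\Delta'$. Put $Y=(\dot E,0)-\mathcal X_t\dot\Delta$ and $y=\|Y\|_F$. By (8), $\dot Z=\mathcal X_t^*Y+\xi$, where $\xi$ is the change in $Z'$ caused by replacing $t'$ with $t$. We have $\|\xi\|_F\le Cp^{3/2}n^{1/2}|t-t'|\le Cr$. So (12) and Lemma A.2(i) give

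$$
\|(\dot Z_jF_j')_j\|_F\le C(y+r). \tag{13}
$$

Choose orthogonal matrices $O_j=I+T_j$ with $O_jU_j'=U_j$ and $\|T_j\|_F\le3\|\dot U_j\|_F$. To construct one, complete $U_j$ and $U_j'$ by orthonormal bases $U_\perp$ and $U_\perp'$ such that $U_\perp^\top U_\perp'\succeq0$. Then $\|U_\perp-U_\perp'\|_F\le\|\dot P_j\|_F\le2\|\dot U_j\|_F$, and we take $O_j=U_jU_j'^\top+U_\perp U_\perp'^\top$.

Define $\bar\Delta_j=O_j\Delta_j'O_j^\top$ and $\bar Z_j=O_jZ_j'O_j^\top$. Since $O_jB_j'O_j^\top=B_j$, we have $\bar Z_j\in\partial\|B_j+\bar\Delta_j\|_*$. Since $\|\Delta_j'\|\le2$ and $\|Z_j'\|\le1$, both $\|\bar\Delta-\Delta'\|_F$ and $\|\bar Z-Z'\|_F$ are at most $Cr$. This is why the eigenvalues play no role.

*Step 1: the residual.* Monotonicity of the subdifferential gives $\langle Z-\bar Z,\Delta-\bar\Delta\rangle\ge0$. Hence

$$
-\langle\dot Z,\dot\Delta\rangle\le|\langle\dot Z,\bar\Delta-\Delta'\rangle|+Cr(\|\dot\Delta\|_F+r).
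$$

Now $\bar\Delta_j-\Delta_j'=T_j\Delta_j'+\Delta_j'T_j^\top+T_j\Delta_j'T_j^\top$ and $\Delta_j'=F_j'J_jF_j'^\top$. By (13) and $\|\dot Z_j\|\le2$,

$$
|\langle\dot Z,\bar\Delta-\Delta'\rangle|\le4\sum_j\big(\|\dot Z_jF_j'\|_F\|T_j\|_F+\|T_j\|_F^2\big)\le Cr(y+r).
$$

On the other hand, $-\langle\dot Z,\dot\Delta\rangle=y^2-\langle Y,(\dot E,0)\rangle-\langle\xi,\dot\Delta\rangle$. Therefore

$$
y^2\le Cr\,(y+\|\dot\Delta\|_F+r). \tag{14}
$$

*Step 2: the factors.* Drop the index $j$. We have $\pm\Xi^\pm=P^\perp Z(U+P^\perp\Xi^\pm)$ and $P^\perp\Xi^\pm=\Xi^\pm$. Subtracting the primed identity shows that $(\pm I-P^\perp ZP^\perp)\dot\Xi^\pm$ equals $P^\perp\dot Z(U'+\Xi'^\pm)$, up to a term of Frobenius norm at most $C\|\dot U\|_F$.

Next, $OW'^\pm=P^\perp(B+\bar\Delta)^\pm U$. The maps $X\mapsto X^\pm$ are projections onto convex cones, so $\|W^\pm-OW'^\pm\|_F\le\|\Delta-\bar\Delta\|_F$. Summing over $j$, and using (13) and Lemma A.1(b), we obtain

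$$
\|\dot\Xi^\pm\|_F\le C(y+r),\qquad\|\dot W^\pm\|_F\le\|\dot\Delta\|_F+Cr,\qquad\|\dot W\|_F\le\|\dot\Delta\|_F+Cr. \tag{15}
$$

The last bound is immediate from the definition of $W$.

*Step 3: the error.* By (9), $\dot\Delta=H+D$, where $H_j=U_j\dot W_j^\top+\dot W_jU_j^\top$ and

$$
D_j=\dot U_jW_j'^\top+W_j'\dot U_j^\top+\sum_\pm\Big[\dot\Xi_j^\pm(W_j'^\pm)^\top+\Xi_j^\pm(\dot W_j^\pm)^\top\Big].
$$

By (12), (15) and Lemma A.2(i), both $\|D\|_F$ and $\|\mathcal X_tD\|_F$ are at most $C(y+r)+\frac18\sqrt\delta\,\|\dot\Delta\|_F$. Lemma A.2(ii) then yields

$$
\tfrac12\sqrt\delta\,\|\dot\Delta\|_F\le\|\mathcal X_t\dot\Delta\|_F+\|\mathcal X_tD\|_F+\|D\|_F\le C(y+r)+\tfrac14\sqrt\delta\,\|\dot\Delta\|_F .
$$

Thus $\|\dot\Delta\|_F\le C(y+r)$. Now (14) gives $y\le Cr$, and (15) gives $\|\dot F\|_F\le Lr$.

*Uniqueness.* Let $\Delta$ be regular, and let $\Delta'$ be any minimizer for the same input. The loss is strictly convex in $\mathcal X_t\Delta$, so $\mathcal X_t\dot\Delta=0$ and $Z'=Z$. Hence Lemma A.1(a) applies to $\Delta'$, with $\Xi'^\pm=\Xi^\pm$. Only the terms $\Xi_j^\pm(\dot W_j^\pm)^\top$ remain in $D$, and $\|\dot W^\pm\|_F\le\|\dot\Delta\|_F$. Step 3 then gives $\dot\Delta=0$. ∎

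*Proof of Theorem 4.1.* The finite group $\{\pm1\}^n\times\{\pm1\}^p$ acts by

$$
U_j\mapsto\epsilon_jSU_j,\qquad E_\ell\mapsto SE_\ell S,\qquad F_j\mapsto\epsilon_jSF_j, \tag{16}
$$

where $S$ is a diagonal sign matrix and $\epsilon_j=\pm1$. The set $\mathcal R$ is invariant, and the map $(U,E,t)\mapsto F$ on it is equivariant. By Lemma A.3 and Kirszbraun's theorem, this map extends to the whole Euclidean space of inputs, with Lipschitz constant $L$ for the distance $r$. Averaging over the group gives an equivariant extension $\tilde F$ with the same constant.

Realize $U_j$ as the polar factor of an $n\times d_j$ matrix $h_j$ with independent $\mathcal N(0,1/n)$ entries. Let $\bar U_j$ be the Frobenius projection of $2h_j$ onto the unit ball of the spectral norm. Then $\bar U_j=U_j$ whenever the smallest singular value of $h_j$ is at least $1/2$. Since $d_j\le\mu\le n/16$, this fails with probability at most $e^{-n/32}$.

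By Assumption 1 and (4), $(\bar U,E)$ is a $2/\sqrt n$-Lipschitz function of a standard Gaussian vector, and its law is invariant under (16). So, for each $t$, the tuple $f_t=\tilde F(\bar U,E,t)$ has an invariant law and is a $2L/\sqrt n$-Lipschitz function of that vector.

At $t=0$, the minimizer has $N_j=0$ and $F_j=U_jK_j$, where

$$
K_j=\big[I,\ \tfrac12(\mathcal T_1(\Lambda_j)-\Lambda_j),\ 0,0,0,0\big],\qquad\|K_j\|\le2 .
$$

The tuple $f_*=(\bar U_jK_j)_j$ also has an invariant law and is $2L/\sqrt n$-Lipschitz.

Choose $\gamma$ so that $C_1(2L)^2\gamma\le s$, where $C_1$ is the constant in Lemma A.5. Take an even integer $q\in[\gamma^4n/2,\gamma^4n]$. When $c$ is small, (4) forces $n$ to be large and implies the conditions of that lemma. Take a grid in $[0,1]$ with spacing $c_1(np)^{-3}$, for a small constant $c_1=c_1(\delta)$. Consider the event

$$
\bar U=U,\qquad\max_j\|\mathcal E_j\|\le s,\qquad\psi(f_*)\le s,\qquad\psi(f_t)\le s\ \text{ at every grid point}. \tag{17}
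$$

The entries of $\mathcal E_j$ above the diagonal are independent, centered and sub-Gaussian with parameter $\sigma/\lambda$. If the constant $C$ in (4) is large enough, then $\mathbb P(\|\mathcal E_j\|>s)\le4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8). By Lemma A.5, event (17) fails with probability at most

$$
pe^{-n/32}+4pe^{-n}+C(np)^4e^{-q}\le e^{-cn}
$$

for small $c$.

Work on (17), and let $\mathcal I=\{t\in[0,1]:(U,E,t)\in\mathcal R\}$. This set contains $0$. Minimizers of (7) are bounded uniformly in $t$, and limits of minimizers are minimizers. The factors $F$ depend continuously on $(\Delta,t)$ wherever Lemma A.1(a) defines them. Hence $\mathcal I$ is closed.

To see that $\mathcal I$ is open in $[0,1]$, let $t\in\mathcal I$. Then $F=f_t$ and $\|F\|_F\le2\sqrt{np}$. Comparing with the nearest grid point through (11) gives $\psi(F)<2s$. By Lemma A.2(iii), the inequalities in (10) are also strict. The minimizer at $t$ is unique, so minimizers at $t'$ converge to it as $t'\to t$. They are therefore regular for $t'$ near $t$.

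It follows that $\mathcal I=[0,1]$. At $t=1$, Lemmas A.1 and A.3 give uniqueness, the claim on eigenvalues, $\|\Delta_j\|\le1.01$, and $\operatorname{rank}\Delta_j\le2d_j$. Undoing the rescaling proves (5).

For (6), note that each row of the $j$th matrix in $f_1$ is a centered, $2L/\sqrt n$-Lipschitz function with values in $\mathbb R^{6d_j}$. By the Gaussian Poincaré and concentration inequalities, its norm exceeds $2L(\sqrt{6d_j}+\sqrt{2u})/\sqrt n$ with probability at most $e^{-u}$. On (17) we have $F=f_1$ and $\|\Delta_je_a\|\le2\|F_j^\top e_a\|$. A union bound completes the proof. ∎

### A.3 Section 4 proofs (Lower bound and corollaries)

We use a small-ball bound. If a Gaussian vector $\zeta$ has a covariance matrix with trace $v>0$, then for every fixed $y$ and $\eta>0$,

$$
\mathbb P(\|\zeta-y\|^2\le\eta v)\le\sqrt{e\eta}. \tag{18}
$$

Indeed, $\mathbb E e^{-u\|\zeta-y\|^2}\le(1+2uv)^{-1/2}$, and we apply Markov's inequality with $u=1/(2\eta v)$.

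*Proof of Theorem 4.2.* Write $\kappa=\kappa_0\le1$. Fix an iterate $\tau=\tau^{(i)}$, $\Sigma=\Sigma_i$ of (2), with $i\ge1$. By monotonicity, $\tau_kx_k^\top\Sigma^{-1}x_k\le1$ for all $k$. So the matrices $H_k=\kappa\tau_k\Sigma^{-1/2}x_kx_k^\top\Sigma^{-1/2}$ satisfy $\|H_k\|\le\kappa$ and $\|\sum_kd_kH_k\|\le n$. They act on a space of dimension at most $p$. By (21) below, with $q=2n$,

$$
\mathbb E\Big\|\sum_kH_k\otimes\big(L_kL_k^\top-\tfrac{d_k}nI\big)\Big\|\le C\sqrt\kappa .
$$

Also $\mathbb E\|L_j\|^2\le C$. For a small absolute $\kappa$, it follows that with probability at least $0.9$,

$$
I+\sum_k\kappa\tau_k\,x_kx_k^\top\otimes L_kL_k^\top\succeq\tfrac12\,\Sigma\otimes I_n,\qquad\kappa\|L_j\|^2\le\tfrac14. \tag{19}
$$

Let $\theta^2\ge\kappa\sigma^2n\max_k\tau_k$, and fix a node $a$. Row $a$ of $L_k$ can be written as $o_k+\theta^{-1}\sigma\sqrt{\kappa\tau_k}\,b_k$, where $b_k\sim\mathcal N(0,I_{d_k})$ and $o_k$ is an independent Gaussian vector. Reveal to the estimator all the $o_k$, and the matrices $L_{k,-a}$ formed by the other rows.

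Only the edges at node $a$ then carry information on $b=(b_k)_k$. After subtracting known terms, they form the vector $\sigma(\mathcal Kb+\zeta)$, where $\zeta$ is standard normal and $\mathcal K=[\sqrt{\kappa\tau_k}\,x_k\otimes L_{k,-a}]_k$. The posterior of $b$ is Gaussian, with covariance $I-\mathcal K^\top(I+\mathcal K\mathcal K^\top)^{-1}\mathcal K$. The matrix $I+\mathcal K\mathcal K^\top$ is a principal submatrix of the first matrix in (19). On that event, the posterior covariance of $b_j$ is therefore at least

$$
I-2\kappa\tau_j(x_j^\top\Sigma^{-1}x_j)L_{j,-a}^\top L_{j,-a}\succeq\tfrac12I .
$$

The posterior covariance depends only on the revealed matrices. So it is at least $I/2$ on an event of probability at least $0.9$ that is determined by them.

The off-diagonal part of column $a$ of $B_j$ is a known vector plus $\sigma\sqrt{\kappa\tau_j}L_{j,-a}b_j$. On the event just described, its posterior covariance has trace at least $\sigma^2\kappa\tau_j\|L_{j,-a}\|_F^2/2$. Apply (18) first to $L_{j,-a}$, whose total variance is at least $d_j/2$, and then to this posterior. For a small absolute $c_0$, the squared error in column $a$ is at least $2c_0\sigma^2d_j\tau_j$ with probability at least $3/4$.

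By Markov's inequality, with probability at least $1/2$ this happens for at least half of the columns. Then $\|\tilde B_j-B_j\|_F^2\ge c_0\sigma^2nd_j\tau_j$. Since $\tau_j^{(i)}\to1/m_j(\kappa)$, the right side exceeds $R$ for large $i$. ∎

*Proof of Corollary 4.2.* We have $w_j^2=|\mathcal G_j|$, and the first condition implies Assumption 3. Since $z_jz_j^\top\preceq\operatorname{diag}(\mathbf 1_{\mathcal G_j})$, the second implies (4). Optimality follows from Theorem 4.2 and $m_j\le|\mathcal G_j|$. ∎

*Proof of Corollary 4.3.* Let $v_0=\mathbf 1/\sqrt M$, and take $c'\le1/4$. Then

$$
\Gamma\mathbf 1=\alpha\sqrt M\,v_0,\qquad\Gamma\mathbf 1_{\mathcal G_k}=\tfrac12\sqrt M\,(v_k+\alpha v_0),\qquad\Gamma e_\ell=e_\ell-\tfrac{1-\alpha}{\sqrt M}\,v_0 .
$$

Their squared norms are $\alpha^2M$, at least $M/4$, and at least $15/16$, respectively. Since $v_k\perp v_0$, $\alpha\le1/2$ and $M\ge16$, all pairwise cosines are at most $3/4$ in absolute value. Moreover,

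$$
\mu(\Gamma)\le d\big[3+2K(1+T/M)+2\alpha^2T\big]\le(5+2K)c'n .
$$

Theorem 4.1 with $\delta=1/4$ gives the upper bounds.

The lower bounds for individual and trait components follow from Theorem 4.2 and $m_j\le\|x_j\|^2$. For the shared component, let $\bar x$ and $\bar v$ be the averages of the $\mathbf 1_{\mathcal G_k}$ and of the $v_k$, $1\le k\le T$. Every trait has $\tau_k^{(1)}=2/M$, so

$$
\Sigma_1\succeq I+\frac{2\kappa_0Td}{nM}\,\bar x\bar x^\top .
$$

We have $\mathbf 1=2\bar x-\sqrt M\,\bar v$ and $\|\bar v\|^2\le K(1+T/M)/T\le Kn/(Td)$. Hence the effective number of layers of the shared component is at most

$$
\mathbf 1^\top\Sigma_1^{-1}\mathbf 1\le8\,\bar x^\top\Sigma_1^{-1}\bar x+2M\|\bar v\|^2\le\Big(\frac4{\kappa_0}+2K\Big)\frac{nM}{Td}.
$$

It is also at most $M$. Theorem 4.2 now gives the third rate. ∎

### A.4 Technical lemmas

In this subsection, $C$ denotes absolute constants, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The first lemma compares Gaussian quadratic forms with matrix coefficients to an ordinary Wishart matrix. Its proof follows the approach of Haagerup and Thorbjørnsen (1999) and Buchholz (2001).

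**Lemma A.4 (Wishart comparison).** *Let $a_1,\dots,a_N$ be matrices with $m$ rows, and let $H_i=a_ia_i^\top$. Suppose $\|H_i\|\le\alpha$ and $\|\sum_iH_i\|\le\alpha\nu$ for an integer $\nu\ge1$. Let the $g_i\sim\mathcal N(0,I_n/n)$ be independent, with $n\ge1$. For even $q\ge2$,*

$$
\big\|[a_i^\top a_k(g_i^\top g_k-\mathbf 1_{i=k})]_{i,k}\big\|_{L^q}\le C(m\nu)^{1/q}\,\alpha\Big(\sqrt{\tfrac{\nu+q}n}+\tfrac{\nu+q}n\Big), \tag{20}
$$

$$
\Big\|\sum_iH_i\otimes(g_ig_i^\top-I/n)\Big\|_{L^q}\le C(mn)^{1/q}\,\alpha\,\frac{\sqrt{\nu(n+q)}+n+q}n, \tag{21}
$$

$$
\Big\|\sum_iH_i\otimes g_ig_i^\top\Big\|_{L^q}\le C(mn)^{1/q}\,\frac{\|\sum_iH_i\|+(n+q)\alpha}n. \tag{22}
$$

*Proof.* We may take $\alpha=1$. Let $Y$ be the matrix in (20) or (21). Expand $\mathbb E\operatorname{tr}Y^q$ by Wick's formula. The centering removes exactly those pairings that match the two Gaussians within one factor. Thus

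$$
\mathbb E\operatorname{tr}Y^q=\sum_\pi c_\pi\operatorname{tr}H_\pi,\qquad H_\pi=\sum H_{i_1}\cdots H_{i_q}.
$$

Here $\pi$ runs over the partitions of $\{1,\dots,q\}$, and the second sum is over index sequences that are constant on the blocks of $\pi$. The coefficients $c_\pi$ are nonnegative and do not depend on $N$ or the $H_i$.

We claim that $\|H_\pi\|\le\nu^{|\pi|}$. Attach to each block a copy of $\mathbb R^{N+1}$ with basis $e_0,\dots,e_N$. For position $l$, let $T_l=\sum_iH_i\otimes e_{i'}e_{i''}^\top$ act on the copy belonging to its block. Here $i'=0$ if $l$ is first in the block, and $i'=i$ otherwise. Similarly, $i''=0$ if $l$ is last in the block, and $i''=i$ otherwise. Then $H_\pi$ is the compression of $T_1\cdots T_q$ to the vector $e_0$ in every copy.

A singleton block has $\|T_l\|\le\nu$. The first and last positions of a larger block have $\|T_l\|=\|\sum_iH_i^2\|^{1/2}\le\sqrt\nu$. All other positions have $\|T_l\|\le1$. This proves the claim.

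In the scalar case $H_1=\dots=H_\nu=1$, we have exactly $H_\pi=\nu^{|\pi|}$. So if $g$ is an $n\times\nu$ matrix with independent $\mathcal N(0,1/n)$ entries, $\mathbb E\|Y\|^q$ is at most

$$
m\,\mathbb E\operatorname{tr}(g^\top g-I_\nu)^q\quad\text{in case (20)},\qquad m\,\mathbb E\operatorname{tr}\big(gg^\top-\tfrac\nu nI_n\big)^q\quad\text{in case (21)}.
$$

Integrating the Wishart tail bound (Vershynin, 2018, Theorem 4.6.1) gives (20) and (21). For (22), apply (21) with the smallest admissible $\nu$ and add the mean. ∎

**Lemma A.5 (Lipschitz images of Gaussian vectors).** *Let $0<\gamma<1$ and $\mu\le\gamma^4n$, and let $q$ be even with $\log(12n^2p)\le q\le\gamma^4n$. Let the tuple $f$, with $f_j\in\mathbb R^{n\times6d_j}$, be an $L/\sqrt n$-Lipschitz function of a standard Gaussian vector. Suppose its law is invariant under (16). Then, for an absolute constant $C_1$,*

$$
\mathbb P\big(\psi(f)>C_1L^2\gamma\big)\le5np\,e^{-q}.
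$$

*Proof.* By Markov's inequality and a union bound, it suffices to bound the $L^q$ norm of each operator in the definition of $\psi$ by $CL^2\gamma$.

*Reduction to independent Gaussians.* Theorem 2.2 of Pisier (1986) states that, for a locally Lipschitz vector-valued $\Phi$, a convex $\Psi$, and independent standard Gaussian vectors $g,g'$,

$$
\mathbb E\Psi\big(\Phi(g)-\mathbb E\Phi(g)\big)\le\mathbb E\Psi\big(\tfrac\pi2D\Phi(g)g'\big).
$$

Let $h,h'$ be independent tuples of the same shape as $f$, with independent $\mathcal N(0,1/n)$ entries. Given $g$, the vector $Df(g)g'$ is Gaussian with covariance at most that of $Lh$. By Jensen's inequality, replacing it by $Lh$ can only increase the expectation of a convex function. Invariance gives $\mathbb Ef=0$, so every linear map $\mathcal L$ into a normed space satisfies

$$
\|\mathcal Lf\|_{L^r}\le\tfrac\pi2L\,\|\mathcal Lh\|_{L^r},\qquad r\ge1. \tag{23}
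$$

Each of $Q_1,Q_{2j},Q_{3j},Q_4$ has the form $Q(f,f)$ for a bilinear map $Q$. Its entries involve only products of entries of $f$ from different components or different rows. So $\mathbb EQ(f,f)=0$ by invariance. Apply Pisier's inequality to $\Phi=Q(f,f)$, and then apply (23) conditionally on $h$. This gives

$$
\|Q(f,f)\|_{L^q}\le\tfrac\pi2L\big(\|Q(h,f)\|_{L^q}+\|Q(f,h)\|_{L^q}\big)\le5L^2\|Q(h,h')\|_{L^q}.
$$

View $h$ as one matrix with at most $6np$ columns $h_i$. Let $z_i$ be the design vector of the component containing column $i$. Then $\|\sum_iz_iz_i^\top\|\le6\mu$, and for every $j$,

$$
\sum_kd_kG_{jk}^2\le\mu. \tag{24}
$$

The $z_j$ span at most $p$ dimensions. By the lower bound on $q$, all dimension factors from Lemma A.4 that appear below are at most $e$.

*Terms $Q_1$ and $Q_{2j}$.* Apply (20) to the columns of $h$ and $h'$ together, with $a_i=z_i$. It bounds the $L^q$ norm of $[z_i^\top z_k\,h_i^\top h_k']_{i,k}$ by $C\gamma^2$. Deleting the diagonal blocks at most doubles the norm, which handles $Q_1$. By (24), the components in $\mathcal N_j$ have at most $6\mu/\gamma^2\le6\gamma^2n$ columns. The same argument with $a_i=1$ bounds $Q_{2j}(h,h')$ by $C\gamma$.

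*Term $Q_{3j}$.* For a fixed matrix $K$, rotation invariance and (22) with $m=1$ give

$$
\|hK\|_{L^{2q}}\le C\big(\|K\|+\|K\|_F/\sqrt n\big). \tag{25}
$$

We have $Q_{3j}(h,h')=(hKh'^\top)^\circ$, where $\|K\|\le\gamma$ and, by (24), $\|K\|_F^2\le4\mu$. The matrix $Kh'^\top$ has $n$ columns, so $\|Kh'^\top\|_F\le\sqrt n\,\|Kh'^\top\|$. Applying (25) first to $h$ and then to $h'$ gives the bound $C\gamma$.

*Term $Q_4$.* Let $\tilde G$ be the matrix $[z_i^\top z_k]_{i,k}$, indexed by columns, with the entries exceeding $\gamma$ in absolute value set to zero. By (24), its rows have squared norm at most $6\mu$. The deleted part is symmetric, with absolute row sums at most $6\mu/\gamma$. Hence $\|\tilde G\|\le12\mu/\gamma$.

Put $b_i=h'\operatorname{diag}(\tilde G_{i\cdot})$. Column $i$ of $Q_4(h,h')V$ is $b_iV^\top h_i$, so

$$
\|Q_4(h,h')\|^2=\Big\|\sum_ib_i^\top b_i\otimes h_ih_i^\top\Big\| .
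$$

By (25), the $L^q$ norm of $\max_i\|b_i\|^2$ is at most $C(6np)^{1/q}\gamma^2\le C\gamma^2$. Next, $\sum_ib_i^\top b_i$ is the Gram matrix of the vectors $\tilde G_{\cdot k}\otimes h_k'$. By (22), its $L^q$ norm is at most

$$
C(\|\tilde G\|^2/n+\mu)\le C\gamma^4n .
$$

Applying (22) once more, conditionally on $h'$, gives $\|Q_4(h,h')\|_{L^{2q}}\le C\gamma$.

*Term $Q_{5a}$.* We have $\|Q_{5a}\|=\gamma^{-2}\|\mathcal L_af\|^2$ for the linear map $\mathcal L_af=[z_ke_a^\top f_k]_k$. Also $\|\mathcal L_ah\|^2=\|\sum_ih_{ai}^2z_iz_i^\top\|$. By (22) in dimension one, this has $L^q$ norm at most $C(\mu+q)/n\le C\gamma^4$. Then (23) gives $\|Q_{5a}\|_{L^q}\le CL^2\gamma^2$. ∎
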